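\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cX}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{definition}{\par\medskip\noindent{\it Definition. }}{\par\medskip}
\newenvironment{remark}{\par\medskip\noindent{\it Remark. }}{\par\medskip}
\newenvironment{proof}{\par\medskip\noindent{\it Proof. }}{\hfill$\square$\par\medskip}

\title{\LARGE\bf An elementary proof of minimal data rate stabilization of feedforward systems with a large constant delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Persis proved that a chain of integrators with feedforward nonlinearities of quadratic order can be stabilized from a known bounded set of initial states, over a digital channel with any known constant delay, at an arbitrarily small average data rate. We give a short, self-contained proof for the same control and coding scheme. It rests on one scalar inequality that holds at all small scales. At the scale of the saturation levels, the inequality drives the state into a box. At smaller scales, it makes the box shrink exponentially. No Lyapunov--Krasovskii functional or converse Lyapunov theorem is needed.
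\end{abstract}

\section{Introduction}
The data rate needed to stabilize a linear plant is governed by its unstable eigenvalues, and for a chain of integrators any positive rate suffices \cite{TM,NFZE}. Feedforward systems are nonlinear perturbations of such a chain. They can be stabilized by the nested saturations of Teel \cite{T92,T96}, and Mazenc, Mondi\'e and Francisco \cite{MMF} showed that these controllers can be tuned to tolerate any given input delay. Using encoders of the kind introduced in \cite{TM,LH}, De Persis proved that any positive data rate suffices for feedforward systems, first without delay \cite{DP05} and then with an arbitrary constant delay \cite[Theorem 1]{DP}. This paper gives a simpler proof of the latter theorem.

The proof in \cite{DP} has two parts. The first shows that the saturations eventually become inactive, and relies on a lemma taken from \cite{MMF} about a saturated delay equation. The second treats the remaining dynamics as a cascade of impulsive delay systems. It combines a Lyapunov matrix inequality, a converse Lyapunov theorem for impulsive systems, and a Lyapunov--Krasovskii functional built in three stages. We know of no other proof of the theorem. Later related work concerns different settings, such as encoded feedback under an input-to-state stability assumption \cite{SW}, hysteretic quantizers with a limited delay \cite{DM}, and sampled or delayed feedback without a data rate constraint \cite{KK,MM13,YL}.

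Our observation is that the second part needs no method of its own. In Teel's coordinates, the linearized closed loop without the channel is $\dot z_i=-z_i-\sum_{j<i}z_j$. This system is diagonally dominant when each $z_i$ is measured in units of its saturation level $\varepsilon_i$. Consequently the sign argument that brings the state into a box with sides proportional to the $\varepsilon_i$ also works on every smaller copy of that box. We carry out this argument once, with a scale parameter and with the delay and quantization included (Lemma \ref{drift}), and use it for both parts.

The control and coding scheme, and the recursive choice of the quantizer ranges, are those of \cite{DP05,DP}. The coordinates and the backward induction come from \cite{T92,MMF}. Treating a delay as a small measurement error, and comparing a solution with an exponential at a first contact time, are classical ideas of Razumikhin and Halanay \cite{H,T98}; see \cite{KK} for the first idea in sampled feedforward systems, and \cite{MM15} for another trajectory-based method. Our contribution is the scaled inequality and the resulting proof, which does not invoke any result of these papers.

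Section \ref{prelim} describes the closed loop and Section \ref{main} states the theorem. Section \ref{coord} changes coordinates, and Section \ref{analysis} contains the stability analysis.

\medskip
\noindent{\bf Notation.} For $x\in\R^n$ we write $X_i=(x_i,\ldots,x_n)$, and likewise for other letters. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\R_+=[0,\infty)$. The function $\sgn$ acts componentwise, with $\sgn 0=0$. Empty sums are zero. Signals are left-continuous, $x(t^+)$ is a right limit, and a dot denotes the left derivative. For a delay $\theta$, we put $\|x_t\|=\sup_{t-2\theta\le s\le t}|x(s)|$.

We fix an odd $C^1$ function $\sigma$ with $0\le\sigma'\le1$, equal to the identity on $[0,19/20]$ and to $1$ on $[21/20,\infty)$. Given $\varepsilon_i>0$, let $\sigma_i(s)=\varepsilon_i\sigma(s/\varepsilon_i)$. Then $|\sigma_i(s)|\le\min\{|s|,\varepsilon_i\}$.

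\section{Preliminaries}\label{prelim}
We recall the setting of \cite{DP}. The plant $\dot x=f(x,u)$ has the form
\begin{equation}\label{plant}
\dot x_i=x_{i+1}+h_i(X_{i+1})\quad(1\le i<n),\qquad \dot x_n=u.
\end{equation}
The functions $h_i$ are $C^2$ and, for some $M>0$,
\begin{equation}\label{quad}
|h_i(X_{i+1})|\le M|X_{i+1}|^2\quad\text{whenever }|X_{i+1}|_\infty\le1.
\end{equation}
A known vector $\bar\ell\in\R^n_+$ bounds the initial state:
\begin{equation}\label{ic}
|x_i(t_0)|\le\bar\ell_i\quad(1\le i\le n).
\end{equation}
Packets are sent at times $t_0<t_1<\cdots$ with
\begin{equation}\label{times}
0<T_m\le t_{k+1}-t_k\le T_M,
\end{equation}
and arrive at times $\theta_k=t_k+\theta$, where $\theta>0$ is known. If the packet sent at $t_k$ has $N(t_k)$ bits, the average data rate is
\[
R_{av}=\limsup_{k\to\infty}\frac1{t_k-t_0}\sum_{j=0}^kN(t_j).
\]

\subsection{The controller}
For parameters $\kappa\ge1$ and $L>0$, define the invertible matrix $\Phi$, whose entries are nonnegative, by
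\begin{equation}\label{Phi}
(\Phi x)_i=\frac ML\sum_{j=i}^n\binom{n-i}{n-j}\kappa^{j-1}x_j.
\end{equation}
The input is the following nested saturation of the decoder state $\psi$:
\begin{equation}\label{control}
u=\alpha(\psi)=-\frac{L}{M\kappa^n}s_n,\qquad
s_0=0,\quad s_i=\sigma_i(w_i+s_{i-1}),\quad w=\Phi\psi.
\end{equation}

\subsection{Encoder and decoder for the delayed channel}
Let $\Lambda$ be an $n\times n$ matrix, to be chosen, and let $J(y,\ell)=\frac14\Phi^{-1}{\rm diag}(y)\ell$. The packet sent at $t_k$ is
\[
y_k=\sgn\big(\Phi(x(t_k)-\xi(t_k))\big)\in\{-1,0,1\}^n,
\]
coded with $N(t_k)=2n$ bits. The encoder has the following flows and jumps:
\begin{equation}\label{encoder}
\begin{aligned}
\dot\omega(t)&=f(\omega(t),\alpha(\omega(t-\theta))),&\omega(\theta_k^+)&=\omega(\theta_k)+J(y_k,\ell(t_k)),\\
\dot\xi(t)&=f(\xi(t),\alpha(\omega(t))),&\xi(t_k^+)&=\xi(t_k)+J(y_k,\ell(t_k)),\\
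\dot\ell(t)&=0,&\ell(t_k^+)&=\Lambda\ell(t_k).
\end{aligned}
\end{equation}
The decoder is
\begin{equation}\label{decoder}
\begin{aligned}
\dot\psi(t)&=f(\psi(t),\alpha(\psi(t-\theta))),&\psi(\theta_k^+)&=\psi(\theta_k)+J(y_k,\nu(\theta_k)),\\
\dot\nu(t)&=0,&\nu(\theta_k^+)&=\Lambda\nu(\theta_k).
\end{aligned}
\end{equation}
They start from
\begin{equation}\label{init}
\omega=\psi=0\ \text{on }[t_0,\theta_0],\qquad \xi(t_0)=0,\qquad \ell(t_0)=\nu(\theta_0)=2\Phi\bar\ell.
\end{equation}

\begin{lemma}\label{sync}
The closed loop has a unique solution, defined for all future times. It satisfies $\omega=\psi$ and, for $t\ge\theta_0$, $\psi(t)=\xi(t-\theta)$ and $\nu(t)=\ell(t-\theta)$.
\end{lemma}

\begin{proof}
For a given input, (\ref{plant}) is solved by $n$ successive integrations, starting with $x_n$. On each interval of length $\theta$, the past therefore determines $\omega$ and $\psi$, and these determine $x$ and $\xi$. This gives existence and uniqueness. Since $\nu(\theta_k)=2\Lambda^k\Phi\bar\ell=\ell(t_k)$, we have $\nu(t)=\ell(t-\theta)$. Thus $\omega$ and $\psi$ have the same equation, jumps and initial data, and they coincide. Finally, $\psi(t)$ and $\xi(t-\theta)$ both vanish at $\theta_0$, have the same jumps, and are driven by the same input $u(t-\theta)$.
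\end{proof}

\section{Main result}\label{main}
We use the notion of stabilizability of \cite{DP}. As there, the spacing of the transmissions is part of the design, and Lyapunov stability from the initial time is not among the requirements. Let $\cX=(x,\omega,\xi,\ell,\psi,\nu)$.

\begin{definition}
System (\ref{plant}) is \emph{semi-globally asymptotically and locally exponentially stabilizable with an average data rate arbitrarily close to the infimal one} if, given $\bar\ell\in\R_+^n$, $\theta>0$ and $\hat R>0$, the scheme (\ref{control})--(\ref{init}) can be designed so that the solutions starting in (\ref{ic}) have these properties:
\begin{itemize}
\item[(i)] from some time $T>0$ on, $\cX(t)$ stays in a compact set containing the origin;
\item[(ii)] $|\cX(t)|\le K\|\cX_T\|\exp(-\delta(t-T))$ for $t\ge T$, with constants $K,\delta>0$;
\item[(iii)] $R_{av}<\hat R$.
\end{itemize}
\end{definition}

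\begin{theorem}\label{thm}
Consider system (\ref{plant}) under assumption (\ref{quad}). Let $\theta>0$ and
\begin{equation}\label{par}
\varepsilon_i=30^{\,i-n-1},\qquad
\kappa\ge\max\{1,\,30^{n+1}n\theta\},\qquad
0<L\le\kappa\min\{150^{-n},\,2^{-n}M\}.
\end{equation}
For all $\bar\ell\in\R_+^n$ and $0<T_m\le T_M$, there is a matrix $\Lambda$ with spectral radius $1/2$ such that (i) and (ii) hold for every sufficiently large $T$, and $R_{av}\le2n/T_m$. The threshold for $T$, the compact set, $K$ and $\delta$ are the same for all initial states (\ref{ic}) and all sequences (\ref{times}). In particular, taking $T_m>2n/\hat R$, the system is stabilizable in the sense of the Definition.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1]{DP}. That theorem has the same levels $\varepsilon_i$, and its hypotheses include
\[
\kappa\ge6\cdot30^{n+1}n(n+1)\theta,\qquad
L\le\frac{\kappa}{20\cdot30^nn^4(n!)^3},\qquad
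L\le\frac{M\kappa}{(n+1)!}.
\]
The condition $\kappa\ge1$ is imposed in \cite[Section 4]{DP}, where $\Phi$ is defined; the Appendix shows that it cannot simply be omitted. These conditions imply (\ref{par}), because $20(n!)^3\ge20\cdot8^{n-1}\ge5^n$ and $(n+1)!\ge2^n$.
\end{remark}

\section{Change of coordinates}\label{coord}
Assume (\ref{par}) from now on. Put $t=t_0+\kappa r$, $r_k=(t_k-t_0)/\kappa$ and $\tau=\theta/\kappa$, so that
\begin{equation}\label{tau}
0<n\tau\le\varepsilon_1/30.
\end{equation}
In this section and the next, dots denote derivatives in $r$. We regard $w$ and $s_i$ as functions of $r$, and define
\[
z(r)=\Phi x(t),\qquad e(r)=\Phi(\xi(t)-x(t)),\qquad p(r)=\ell(t).
\]
By Lemma \ref{sync}, the controller acts on
\begin{equation}\label{w}
w(r)=z(r-\tau)+e(r-\tau)\qquad(r\ge\tau).
\end{equation}

\begin{lemma}\label{coc}
There are locally Lipschitz functions $g_i(Z_{i+1})=\sum_{j>i}z_j+\varphi_i(Z_{i+1})$, with $g_n=\varphi_n=0$, such that
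\begin{align}
\dot z_i&=g_i(Z_{i+1})-s_n,\label{z}\\
\dot e_i&=g_i(Z_{i+1}+E_{i+1})-g_i(Z_{i+1}),\label{e}\\
e_i(r_k^+)&=e_i(r_k)-\tfrac14\sgn(e_i(r_k))\,p_i(r_k).\label{jump}
\end{align}
Moreover, $|\varphi_i(Z_{i+1})|\le\varepsilon_1|Z_{i+1}|_\infty^2$ whenever $|Z_{i+1}|_\infty\le1$.
\end{lemma}

\begin{proof}
Differentiating (\ref{Phi}) and using $\binom{n-i}{n-j+1}=\sum_{l=i+1}^j\binom{n-l}{n-j}$ gives (\ref{z}), with
\[
\varphi_i=\frac ML\sum_{j=i}^{n-1}\binom{n-i}{n-j}\kappa^jh_j(X_{j+1}).
\]
This is a function of $Z_{i+1}$, since binomial inversion of (\ref{Phi}) yields
\[
x_l=\frac LM\kappa^{1-l}\sum_{j=l}^n(-1)^{j-l}\binom{n-l}{n-j}z_j.
\]
Between jumps, $\xi$ solves the plant equation with the same input as $x$. This gives (\ref{e}), and (\ref{jump}) follows from (\ref{encoder}).

Let $\mu=|Z_{i+1}|_\infty\le1$. For $i\le j<n$, (\ref{par}) gives
\[
|X_{j+1}|\le\frac LM\sum_{l>j}\kappa^{1-l}2^{n-l}\mu\le\frac LM\kappa^{-j}2^{n-j}\mu\le1.
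\]
Hence (\ref{quad}) applies, and
\[
|\varphi_i|\le L\mu^2\sum_{j=i}^{n-1}\binom{n-i}{n-j}\kappa^{-j}4^{n-j}\le5^n\frac L\kappa\mu^2\le\varepsilon_1\mu^2.
\]
\end{proof}

\section{Analysis}\label{analysis}
We begin with the inequality on which the proof rests. The parameter $\rho$ is the scale.

\begin{lemma}\label{drift}
Let $1\le i\le n$, $0<\rho\le1$ and $r\ge\tau$. Suppose that on $[r-\tau,r]$
\begin{equation}\label{box}
|z_j|\le\rho\varepsilon_j/2\ \ (j>i),\qquad
|e_j|\le\rho\tau\ \ (j\ge i),\qquad
|s_j|\le\rho\varepsilon_j\ \ (j\ge1).
\end{equation}
If $|z_i(r)|\ge\rho\varepsilon_i/4$, then $\sgn(z_i(r))\,\dot z_i(r)\le-\rho\varepsilon_i/8$.
\end{lemma}

\begin{proof}
On $[r-\tau,r]$ and for $j\ge i$, Lemma \ref{coc} gives $|\varphi_j|\le\rho\varepsilon_1/60$, and so $|\dot z_j|\le\rho(\frac1{58}+\frac1{60}+\frac1{30})\le\rho$. By (\ref{w}) and (\ref{tau}), the errors $d_j=w_j(r)-z_j(r)$ satisfy
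\[
\sum_{j\ge i}|d_j|\le2n\rho\tau\le\rho\varepsilon_1/15.
\]
At time $r$ and for $j>i$, it follows that $|w_j+s_{j-1}|\le(\frac12+\frac1{15}+\frac1{30})\varepsilon_j<\frac{19}{20}\varepsilon_j$, so $s_j=w_j+s_{j-1}$. Thus $s_n=s_i+\sum_{j>i}w_j$, and (\ref{z}) becomes
\[
\dot z_i=-\sigma_i(z_i+d_i+s_{i-1})-\sum_{j>i}d_j+\varphi_i.
\]
Suppose $z_i(r)\ge\rho\varepsilon_i/4$; the other sign is symmetric. The argument of $\sigma_i$ is at least $\rho\varepsilon_i(\frac14-\frac1{30})-|d_i|$. This number lies in $[0,\varepsilon_i/4]$, where $\sigma_i$ is the identity. Since $\sigma_i$ is nondecreasing,
\[
\dot z_i\le-\rho\varepsilon_i\Big(\frac14-\frac1{30}-\frac1{15}-\frac1{60}\Big)\le-\frac{\rho\varepsilon_i}8.
\]
\end{proof}

Following \cite{DP}, we define $\Lambda$ from its last row upwards by
\begin{equation}\label{Lambda}
(\Lambda p)_i=\tfrac12p_i+F_i\sum_{j>i}(\Lambda p)_j,
\end{equation}
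with constants $F_i\ge0$ still to be chosen. This matrix is nonnegative and upper triangular, with diagonal entries $1/2$. The evolution of $P_i$ involves only $F_i,\ldots,F_n$, and an interval $[a,r)$ contains at least $\kappa(r-a)/T_M-1$ jump times. Hence
\begin{equation}\label{decay}
|P_i(r)|\le c_i|P_i(a)|\exp(-\lambda_i(r-a))\qquad(r\ge a\ge0),
\end{equation}
with $c_i\ge1$ and $0<\lambda_i<1/4$ depending only on $F_i,\ldots,F_n$ and $T_M/\kappa$.

We first use Lemma \ref{drift} with $\rho=1$. At this scale the last condition in (\ref{box}) holds automatically.

\begin{lemma}\label{capture}
There are $F_1,\ldots,F_n\ge0$ and $R_1\ge0$ such that, for all initial states (\ref{ic}), all sequences (\ref{times}) and all $j$,
\[
|e_j(r)|\le p_j(r)/2\quad(r\ge0),\qquad |z_j(r)|\le\varepsilon_j/4\quad(r\ge R_1).
\]
\end{lemma}

\begin{proof}
We prove the following statement by descending induction on $i$. It is void for $i=n+1$, where we put $R_{n+1}=0$.

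\medskip\noindent{\it Inductive hypothesis.} There are $F_i,\ldots,F_n$ and constants $b_i,R_i$ such that, for $j\ge i$,
\[
|e_j|\le p_j/2\ \text{ and }\ |z_j|\le b_i\ \text{ on }[0,\infty),\qquad
|z_j|\le\varepsilon_j/4\ \text{ on }[R_i,\infty),
\]
whatever the initial state, the transmission times and the values of $F_1,\ldots,F_{i-1}\ge0$.

\medskip\noindent{\it Inductive step.} Assume the statement for $i+1$. Then $Z_{i+1}$ and, by (\ref{decay}), $Z_{i+1}+E_{i+1}$ stay in a fixed ball, which does not depend on $F_1,\ldots,F_i$. Let $G$ be a Lipschitz constant of $g_i$ on this ball for the $1$-norm, and choose $F_i=GT_M/\kappa$. For $i=n$, take $G=0$.

Since $\Phi$ is nonnegative, (\ref{ic}) and (\ref{init}) give $|e_i(0)|=|z_i(0)|\le p_i(0)/2$. If $|e_i(r_k)|\le p_i(r_k)/2$, then $|e_i(r_k^+)|\le p_i(r_k)/4$ by (\ref{jump}). By (\ref{e}) and (\ref{Lambda}), for $r_k<r\le r_{k+1}$,
\[
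|e_i(r)|\le\tfrac14p_i(r_k)+\tfrac12F_i\sum_{j>i}p_j(r_k^+)=\tfrac12p_i(r).
\]
Thus $|e_i|\le p_i/2$ at all times.

By (\ref{decay}), there is now a time $R\ge R_{i+1}+\tau$ such that (\ref{box}) holds with $\rho=1$ on $[R-\tau,\infty)$. By (\ref{z}), $|\dot z_i|$ is at most $1$ plus the maximum of $|g_i|$ on the ball, so $|z_i|\le b$ on $[0,R]$ for some $b\ge1$. Neither $R$ nor $b$ depends on the initial state, the transmission times or $F_1,\ldots,F_{i-1}$. After time $R$, Lemma \ref{drift} makes $|z_i|$ decrease at rate at least $\varepsilon_i/8$ whenever $|z_i|\ge\varepsilon_i/4$. Therefore $|z_i|\le b$ at all times, and $|z_i|\le\varepsilon_i/4$ from $R_i=R+8b/\varepsilon_i$ on.
\end{proof}

Fix this $\Lambda$, write $c=c_1$ and $\lambda=\lambda_1$, and introduce the norm
\[
V(z)=\max_j\,2|z_j|/\varepsilon_j.
\]
By Lemma \ref{capture} and (\ref{decay}), there is $\bar R\ge\tau$, common to all solutions, such that $V(z)\le1/2$ and $c|p|/\tau\le1/2$ on $[\bar R,\infty)$. We now use Lemma \ref{drift} with a decreasing scale.

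\begin{lemma}\label{shrink}
For $a\ge\bar R$, let
\[
m=\max\Big\{\max_{a\le r\le a+2\tau}V(z(r)),\ \frac{c|p(a)|}\tau\Big\}\le\frac12,\qquad
\beta(r)=2m\exp(-\lambda(r-a)).
\]
Then $V(z(r))\le\beta(r)$ and $|e(r)|\le|p(r)|\le\tau\beta(r)$ for all $r\ge a$.
\end{lemma}

\begin{proof}
The bounds on $e$ and $p$ follow from Lemma \ref{capture} and (\ref{decay}). If $\bar\ell=0$, all signals vanish. Otherwise $m>0$, because $\Phi$ and $\Lambda$ are invertible. As $\exp(2\lambda\tau)<2$, we then have $V(z)<\beta$ on $[a,a+2\tau]$.

Suppose that $V(z)$ meets $\beta$ for the first time at $r>a+2\tau$, and pick $i$ with $2|z_i(r)|/\varepsilon_i=\beta(r)$. Put $\rho=\beta(r-2\tau)$. Then $\rho\le1$ and $\beta(r)\le\rho\le2\beta(r)$, so $|z_i(r)|\ge\rho\varepsilon_i/4$. On $[r-2\tau,r]$ we have $|z_j|\le\rho\varepsilon_j/2$ and $|e_j|\le\rho\tau$ for every $j$. By (\ref{control}), (\ref{w}) and (\ref{tau}), on $[r-\tau,r]$ we also have
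\[
|s_j|\le\sum_{l\le j}|w_l|\le\rho\Big(\frac{15}{29}\varepsilon_j+n\tau\Big)\le\rho\varepsilon_j.
\]
So Lemma \ref{drift} applies, and the left derivative of $2|z_i|/\varepsilon_i-\beta$ at $r$ is at most $-\rho/4+\lambda\beta(r)<0$. This is impossible for a function that is negative on $[a,r)$ and zero at $r$.
\end{proof}

\noindent{\it Proof of Theorem \ref{thm}.} Take any $a\ge\bar R$ and let $T=t_0+\kappa(a+2\tau)$. By Lemma \ref{sync}, $\cX(t)$ is a fixed linear function of the values of $(z,e,p)$ at $r$ and $r-\tau$. Lemma \ref{shrink} therefore gives
\[
|\cX(t)|\le K_1m\exp\big(-\lambda(t-T)/\kappa\big)\qquad(t\ge T)
\]
for a constant $K_1$. Since $m\le1/2$, this proves (i). The interval $[a,a+2\tau]$ corresponds to $[T-2\theta,T]$, and $x,\ell$ are components of $\cX$. Hence $m\le K_2\|\cX_T\|$ for a constant $K_2$, and (ii) holds with $K=K_1K_2$ and $\delta=\lambda/\kappa$. These constants depend neither on $a$ nor on the solution. Finally, each packet has $2n$ bits and $t_k-t_0\ge kT_m$, so $R_{av}\le2n/T_m$.\hfill$\square$

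\section{Conclusion}
For the feedforward systems (\ref{plant})--(\ref{quad}), with a known constant delay and a known bound on the initial state, the theorem of \cite{DP} follows from two applications of one scalar inequality. Delay and quantization enter that inequality together, as a measurement error proportional to the current scale. The transmission intervals affect the quantizer ranges and the speed of convergence, but not the inequality itself. This is why they can be made arbitrarily long, and the data rate arbitrarily small.

\begin{center}
APPENDIX

\medskip
The condition $\kappa\ge1$
\end{center}

\noindent This example is not used in the proof. It shows that, with $\Phi$ given by (\ref{Phi}), the inequalities displayed in \cite[Theorem 1]{DP} do not suffice if that paper's standing condition $\kappa\ge1$ is dropped.

Take $n=4$, $h_1=h_2=0$, $h_3=-x_4^2$ and $M=1$. Let $L=\theta=\gamma\kappa$, where $\gamma>0$ is fixed and small enough that those inequalities hold for all $0<\kappa\le1$. Put
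\[
x(t_0)=x^*=(-4\kappa^3,0,0,1),\qquad\bar\ell=(4\kappa^3,0,0,2),\qquad q=\kappa^2/\gamma.
\]
Then $f(x^*,0)=0$, $\Phi x^*=q(-3,1,1,1)$ and $\ell(t_0)=4q(3,1,1,1)$. The first packet therefore sets $\xi(t_0^+)=\psi(\theta_0^+)=x^*$. For small $\kappa$, all saturations are linear at $x^*$, so $s_4=-3q+q+q+q=0$ and $\alpha(x^*)=0$. The input is then identically zero, all later packets are zero, and $x(t)=x^*\ne0$ for all $t\ge t_0$, whatever $\Lambda$ and the transmission times are.

\end{document}
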